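# Refinement Beyond Idempotent Controllers in Differential Refinement Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper extends the decidable fragment of differential refinement logic dRL from idempotent controllers to controllers with memory. Prebet and Platzer decide refinement between two control loops when the abstract controller is idempotent and a safety condition on the plants can be decided. Under the same assumption on the plants, refinement is shown to be decidable whenever the abstract controller has *cascade memory*. This class contains all idempotent controllers and all controllers that count their executions. It also contains nondeterministic decision logic running on top of deterministic integrators, linear filters and triangular polynomial recurrences. If both controllers have *polynomial memory*, of any degree and shape, then equivalence is decidable, given the plant conditions in both directions. For loops with the same evolution domain, the plant conditions are always decidable. Some restriction on memory is necessary: one counter with a conditional reset makes both problems undecidable.

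## 1 Introduction

Differential refinement logic dRL [10] expresses refinement of hybrid programs by a formula $\alpha\le\beta$, which transfers safety proofs from an abstract model $\beta$ to a concrete model $\alpha$. Prebet and Platzer [16] gave a uniform substitution calculus for dRL and identified a fragment where refinement is decidable. Their theorem concerns control loops $(\mathit{ctrl};\mathit{plant})^*$, in which a loop-free discrete controller alternates with a polynomial differential equation. It makes two assumptions. The abstract controller is idempotent, and the validity of a safety formula about the two plants, here called the *plant condition*, can be decided.

Idempotence matters because a plant may run for zero time. The abstract controller can therefore fire many times to match one step of the concrete controller, and idempotence says that firing again achieves nothing. This excludes the integrator of a PI controller, a low-pass filter, and even an execution counter.

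This paper replaces idempotence by a much weaker requirement. Informally, a controller has *polynomial memory* if part of its state is updated by a polynomial map, and the rest saturates after boundedly many steps whenever that map runs in a cycle. Idempotent controllers are the case where this part is empty. The memory is a *cascade* if the map is block triangular and each block is either affine in its own variables or consists of one variable. The main result, Theorem 2, decides refinement for abstract controllers with cascade memory, under the same plant assumption as [16]. The concrete controller is an arbitrary loop-free controller.

The difficulty is that the number of abstract steps depends on a real-valued state and has no evident bound. An argument with generic points shows that, for polynomial memory, either one bound works for all states or there is a counterexample in a fixed computable field. Checking a candidate counterexample is an orbit problem for the memory map, which is decidable for cascades.

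Three further results complete the picture. For any polynomial memory map, the discrete part of refinement is Turing equivalent to the orbit problem of that map. Equivalence of two loops avoids the orbit problem: given the two plant conditions, it is decidable for all polynomial memories (Theorem 3). Finally, without a restriction on the controller both problems are undecidable, even for trivial plants (Theorem 4).

## 2 Related Work

The closest result is the decidability theorem for idempotent controllers [16, Sect. 6]. Lemma 1 below reuses the two ideas of its proof: the clock identifies runs of duration zero, and differential symbols reveal the vector field. Later work extends the proof calculus to refactorings [17] and to differential-algebraic programs [6]. The theorem of [16] appears to have remained the strongest decidability result for refinement of these loops.

Kannan and Lipton [8] decide the orbit problem for rational matrices, and Holden and Renner [7] treat rational function fields. The affine case of Lemma 6 follows the method of [8]. The parametric [2] and semialgebraic [1] orbit problems ask whether *some* parameter value or source reaches a target. Refinement asks instead that *all* pairs in a semialgebraic relation be connected, in the presence of guards and nondeterminism. Cascades include the triangular weakly nonlinear updates studied in termination analysis [5]. For arbitrary polynomial maps, the orbit problem is at least as hard as the Skolem problem [13], and no decision procedure for it is assumed here.

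Periods of polynomial maps can be bounded by reduction modulo a prime, as in work of Pezda [14] and Whang [19]. Lemma 7 is a case of Whang's result, for which a short proof is included. Heights over finitely generated fields are due to Moriwaki [12], and generic points are a standard tool of algebraic geometry. Theorem 4 encodes Hilbert's tenth problem through a semialgebraic set of initial states, in the spirit of [9].

## 3 Control Loops in dRL

### 3.1 Syntax and Semantics

This paper uses the semantics of [16], restricted to programs without uninterpreted symbols. Terms are polynomials with rational coefficients. A state assigns reals to all variables $x$ and their differential symbols $x'$. The formula $[\alpha]\phi$ holds if $\phi$ holds after every run of $\alpha$. The formula $\alpha\le\beta$ holds in a state if $\beta$ reaches from there every state that $\alpha$ reaches, and $\alpha=\beta$ abbreviates refinement in both directions. A formula is *valid* if it holds in all states.

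**Definition 1 (Control loop).** Fix disjoint vectors of continuous variables $\bar y$ and discrete variables $\bar u$, where $\bar y$ contains a clock $t$. A *controller* is a program built with $\cup$ and $;$ from first-order tests over $\bar y,\bar u$ and from deterministic or nondeterministic assignments to $\bar u$. A *plant* is a differential equation $\bar y'=p(\bar y,\bar u)\,\&\,Q$ that includes $t'=1$ and has a first-order domain $Q(\bar y,\bar u)$. Differential symbols occur only on the left-hand sides of plants. A *control loop* is a program $(\mathit{ctrl};\mathit{plant})^*$.

As in [16], two loops over the same variables are compared:
$$\begin{aligned}
\mathit{loop}_a&\equiv(\mathit{ctrl}_a;\mathit{plant}_a)^*, & \mathit{plant}_a&\equiv \bar y'=p\,\&\,Q,\\
\mathit{loop}_b&\equiv(\mathit{ctrl}_b;\mathit{plant}_b)^*, & \mathit{plant}_b&\equiv \bar y'=q\,\&\,R.
\end{aligned}$$
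The *configuration* of a state is its tuple of values for $(\bar y,\bar u)$. The semantics of a plant $\bar y'=p\,\&\,Q$ has the following consequences.

- **(P1)** Every final state satisfies $\bar y'=p\land Q$. Every state passed during a run is also the final state of a run.
- **(P2)** A run increases $t$ by its duration. A run of duration $0$ exists iff $Q$ holds, and it changes only $\bar y'$.
- **(P3)** The final states of $\mathit{plant}$ and of $\mathit{ctrl};\mathit{plant}$ do not depend on the initial values of $\bar y'$.

**Example 1 (Filtered feedback).** Let both plants be $y'=v-y^3,\ t'=1$. For a rational $\lambda$, let
$$\begin{aligned}
\mathit{ctrl}_a&\equiv v:=-(z+y);\ z:=y+\lambda(z-y),\\
\mathit{ctrl}_b&\equiv v:=*;\ ?(v\cdot z\le 0);\ z:=(z+y)/2 .
\end{aligned}$$
The abstract controller filters $y$ into $z$, so no positive power of it is idempotent. For $\lambda=1/4$, the refinement $\mathit{loop}_a\le\mathit{loop}_b$ is valid, since two abstract steps match one concrete step. The loop bodies do not refine each other, so the reduction to one iteration used in [16] fails. For $\lambda=1/3$, the refinement is invalid, since $n$ abstract steps in zero time multiply $z-y$ by $2^{-n}$.

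### 3.2 Separating Controllers from Plants

A set or function is *semialgebraic* if it is definable in first-order real arithmetic with rational coefficients. Other parameters are allowed only where stated. First-order real arithmetic is decidable by quantifier elimination [18].

**Definition 2 (Step relations, plant conditions).** The *step relations* $A$ and $B$ are the relations on configurations defined by $\mathit{ctrl}_a;?Q$ and $\mathit{ctrl}_b;?R$. The *plant conditions* are
$$\Phi_{ab}\equiv[\mathit{ctrl}_a][\mathit{plant}_a](p=q\land R),\qquad \Phi_{ba}\equiv[\mathit{ctrl}_b][\mathit{plant}_b](p=q\land Q).$$

Controllers are loop-free, so $A$ and $B$ are semialgebraic, with computable defining formulas. Write $B^n$ for $n$-fold composition, $B^{\le N}=B^1\cup\dots\cup B^N$, and $B^+=\bigcup_{n\ge1}B^n$. Write $B(s)$ for the set of successors of a configuration $s$.

**Lemma 1 (Decomposition).** *The formula $\mathit{loop}_a\le\mathit{loop}_b$ is valid iff $\Phi_{ab}$ is valid and $A\subseteq B^+$. If $\Phi_{ab}$ is valid and $A\subseteq B^{\le N}$, then*
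$$\mathit{ctrl}_a;\mathit{plant}_a\ \le\ \bigcup_{n=1}^N(\mathit{ctrl}_b;\mathit{plant}_b)^n \tag{1}$$
*is valid.*

The proof is in Appendix A. The lemma also shows that an assumption on $\Phi_{ab}$ cannot be avoided. For the idempotent controller $\mathit{ctrl}_b\equiv\bar u:=*$, validity of $\Phi_{ab}$ implies $A\subseteq B$ by (P2). In that case the refinement is valid exactly when $\Phi_{ab}$ is.

## 4 Controllers with Memory

### 4.1 Polynomial Memory

**Definition 3 (Polynomial memory).** A *factor* of $B$ is a pair $(h,F)$ of a semialgebraic function $h$ from configurations to $\mathbb R^d$, $d\ge0$, and a polynomial map $F:\mathbb R^d\to\mathbb R^d$ with rational coefficients, such that
$$h(s^+)=F(h(s))\quad\text{for all }(s,s^+)\in B .$$
Let $P_k=\{s: F^k(h(s))=h(s)\}$. The factor is a *polynomial memory* of $B$ if for every $k\ge1$ there is an $M\ge1$ such that
$$B^{M+1}(s)\subseteq B^{\le M}(s)\quad\text{for all }s\in P_k. \tag{2}$$

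Nothing beyond the factor equation is required at configurations where $h(s)$ is not periodic. Being a factor is a first-order property, and so is (2) for given $k$ and $M$. A suitable $M$ can therefore be found by search whenever one exists.

**Lemma 2 (Saturation).** *Let $(h,F)$ be a factor of $B$ that satisfies (2) for $k$ and $M$. If $F^j(h(s))$ is fixed by $F^k$, where $j\ge0$, then $B^+(s)=B^{\le j+M}(s)$.*

**Definition 4 (Cascade).** A polynomial map $F$ is a *cascade* if its variables can be partitioned into blocks $x_1,\dots,x_r$ such that, for every $i$:

- the components $F_i$ of block $i$ involve only $x_1,\dots,x_i$;
- either $x_i$ is a single variable, or $F_i$ has degree at most $1$ in $x_i$.

A polynomial memory $(h,F)$ is a *cascade memory* if $F$ is a cascade.

The dependence on earlier blocks is unrestricted. Affine maps of any dimension and triangular polynomial maps of any degree are cascades. The next definition gives a syntactic class of controllers with memory.

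**Definition 5 (Register controller).** Split $\bar u$ into *registers* $\bar z$, *latches* $\bar m$ and *outputs* $\bar v$. A *register controller* has the form $\mathit{logic};\ \bar z:=G(\bar y,\bar z)$, where $G$ is polynomial and $\mathit{logic}$ is a controller such that:

- it does not write $\bar z$;
- it writes latches only by assignments $m_i:=\theta(\bar y,\bar z)$ or $m_i:=m_j$;
- on every path it writes each output, and does not read an output before writing it.

The simultaneous assignment to $\bar z$ abbreviates a sequence of assignments through auxiliary outputs.

Otherwise, tests and choices in $\mathit{logic}$ are arbitrary, and outputs may be assigned nondeterministically. Registers model integrators, filters and delay lines. Latches model modes and hysteresis, and outputs model actuator commands, which may be saturated or chosen from a safe envelope. The controller $\mathit{ctrl}_b$ of Example 1 has register $z$ and output $v$.

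**Lemma 3 (Controllers with memory).** *For every domain $R$:*

1. *If $\mathit{ctrl}_b$ is idempotent, i.e. $\mathit{ctrl}_b;\mathit{ctrl}_b=\mathit{ctrl}_b$ is valid, then $B$ has cascade memory.*
2. *If every run of $\mathit{ctrl}_b$ increases one fixed variable by $1$, then $B$ has cascade memory, whatever else the controller does.*
3. *If $\mathit{ctrl}_b$ is a register controller, then $B$ has a polynomial memory with map $(\bar y,\bar z)\mapsto(\bar y,G(\bar y,\bar z))$. In particular, $B$ has cascade memory if this map is a cascade.*

Lemmas 2 and 3 are proved in Appendix A.

### 4.2 Bounded Unfolding

Counterexamples will be sought in a countable field. Let $\tau_1,\tau_2,\dots$ be the numbers $e^{\sqrt2},e^{\sqrt3},e^{\sqrt5},\dots$, with one for each prime. They are algebraically independent by the Lindemann–Weierstrass theorem. Let $\mathbb K$ be the field of reals algebraic over $\mathbb Q(\tau_1,\tau_2,\dots)$, and call a point with coordinates in $\mathbb K$ a *$\mathbb K$-point*. For a tuple $g$, let $I(g)$ be the ideal of rational polynomials vanishing at $g$. Three standard facts are used.

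- **(K1)** The field $\mathbb K$ is real closed. Hence every nonempty set that is semialgebraic with parameters in $\mathbb K$ contains a $\mathbb K$-point [3].
- **(K2)** The elements of $\mathbb K$ can be enumerated by defining formulas in the $\tau_i$, and sentences with parameters in $\mathbb K$ are decidable. Indeed, quantifier elimination leaves signs of polynomials in the $\tau_i$. A nonzero polynomial has a nonzero value, whose sign is found by approximation.
- **(K3)** Finitely many elements of $\mathbb K$ can effectively be placed in a field $K=\mathbb Q(\tau_1,\dots,\tau_e)(\xi)$, presented by the minimal polynomial of $\xi$. In such a field one can factor univariate polynomials, adjoin their roots, and compute generators of $I(g)$ [4, Ch. 19].

**Lemma 4 (Dichotomy).** *Let $A$ and $B$ be semialgebraic relations, where $B$ has polynomial memory. Then either $A\subseteq B^{\le N}$ for some $N$, or $A\setminus B^+$ contains a $\mathbb K$-point.*

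The proof in Appendix A picks a generic point in each remainder $A\setminus B^{\le N}$. Infinitely many of these points satisfy the same polynomial equations. If all of them were reachable, two different hitting times would force a common period, and saturation would bound their distances. Lemmas 1 and 4 immediately give the following.

**Theorem 1 (Bounded unfolding).** *If $B$ has polynomial memory, then $\mathit{loop}_a\le\mathit{loop}_b$ is valid iff (1) is valid for some $N$.*

For idempotent controllers one can take $N=1$, which is the inversion lemma of [16].

## 5 Decidability of Refinement for Cascade Memory

The *orbit problem* of a polynomial map $F$ asks, given $x,x^+\in\mathbb K^d$, whether $F^n(x)=x^+$ for some $n\ge0$.

**Lemma 5 (Reduction to orbits).** *There is a procedure that takes semialgebraic relations $A,B$, a factor $(h,F)$ of $B$, and an oracle for the orbit problem of $F$, and tests whether $A\subseteq B^+$. Its answer is correct whenever it terminates. It terminates if $(h,F)$ is a polynomial memory of $B$.*

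The procedure searches in parallel for the two alternatives of Lemma 4. The oracle determines the possible lengths of a path between two given $\mathbb K$-points.

**Lemma 6 (Orbits of cascades).** *The orbit problem is decidable for cascades, uniformly in the map.*

The first block either determines the exponent or confines it to an arithmetic progression. Along that progression, the other blocks form a smaller cascade. Both lemmas are proved in Appendix B, and together they give the main result.

**Theorem 2 (Decidability of refinement for cascade memory).** *Let $\mathit{loop}_a$ and $\mathit{loop}_b$ be control loops such that $B$ has cascade memory. If the validity of*
$$[\mathit{ctrl}_a][\mathit{plant}_a](p=q\land R)$$
*is decidable, then so is the validity of $\mathit{loop}_a\le\mathit{loop}_b$. More precisely, one algorithm decides all these refinements, given the two programs and whether $\Phi_{ab}$ is valid. The memory need not be supplied.*

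By Lemma 3(1), this contains the decidability theorem of [16]. By Lemma 3(2), it covers the execution counter given there as an example of a non-idempotent controller. By Lemma 3(3), it covers register controllers with cascade updates, such as Example 1.

**Corollary 1.** *Refinement is decidable for control loops where $B$ has cascade memory and one of the following holds:*

1. *$\mathit{plant}_a$ has a polynomial solution;*
2. *$R$ is a conjunction $R_1\land R_2$, where $Q\to R_1$ is valid and $R_2$ is algebraic, i.e. built from polynomial equations with $\land$ and $\lor$.*

The second case includes arbitrary polynomial plants with a common evolution domain. The first case, and the second with $R_1\equiv\mathit{true}$, are the classes of plants named in [16].

The reduction in Lemma 5 has a converse. Admitting a further memory map is therefore exactly as hard as solving its orbit problem.

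**Proposition 1 (Orbits reduce to refinement).** *For every polynomial map $F$ with rational coefficients, there is a control loop $\mathit{loop}_b$ with a polynomial memory $(h,F)$ such that the orbit problem of $F$ reduces to the validity of refinements $\mathit{loop}_a\le\mathit{loop}_b$. Both plants are $t'=1$.*

## 6 Decidability of Equivalence for Polynomial Memory

For equivalence, the cascade restriction can be removed. If each loop refines the other, a step that one controller can only match with several steps must lead to a periodic memory value. So it is enough to recognize periodic points.

**Lemma 7 (Periodicity; cf. [19]).** *Given a polynomial map $F$ with rational coefficients and $x\in\mathbb K^d$, it is decidable whether $F^k(x)=x$ for some $k\ge1$.*

**Theorem 3 (Decidability of equivalence for polynomial memory).** *One algorithm decides the validity of $\mathit{loop}_a=\mathit{loop}_b$ for all control loops where $A$ and $B$ have polynomial memory, given the programs and whether $\Phi_{ab}$ and $\Phi_{ba}$ are valid. If $Q$ and $R$ are equivalent, the programs alone suffice.*

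In particular, equivalence is decidable for any two register controllers, with updates of any degree and dependency structure, and any two polynomial plants with a common domain. The proofs are in Appendix C.

## 7 Undecidability for Counters with Reset

A register update cannot branch on the registers. Allowing one such branch already destroys decidability.

**Theorem 4 (Undecidability).** *There is a fixed control loop $\mathit{loop}_b$ with a single discrete variable $c$ and controller*
$$(?\psi;\ c:=0)\ \cup\ (?\lnot\psi;\ c:=c+1)$$
*for which the validity of $\mathit{loop}_a\le\mathit{loop}_b$, and that of $\mathit{loop}_a=\mathit{loop}_b$, is undecidable. This holds even when both loops have the same plant, with domain $\mathit{true}$, in which only the clock moves.*

The guard $\psi$ lets the counter detect whether a real parameter is an integer (Appendix C).

## 8 Conclusion

Under the plant assumption of Prebet and Platzer, refinement of control loops remains decidable when idempotence is weakened to cascade memory. Equivalence is decidable for all polynomial memories, given both plant conditions. The common reason is that polynomial memory forces every valid refinement to hold within a bounded number of abstract iterations.

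Refinement for polynomial memories that are not cascades is only reduced to their orbit problem. The procedures come without complexity bounds, and they decide validity without constructing dRL derivations. Addressing these points is future work.

## A Proofs for Section 3 and Section 4

**Proof (Lemma 1).** Assume the refinement is valid, and let $\mathit{ctrl}_a;\mathit{plant}_a$ lead from state $\nu$ to state $\omega$. By (P3), we may assume $\nu(t')=0$. Since $\omega(t')=1$, the run of $\mathit{loop}_b$ from $\nu$ to $\omega$ has at least one iteration. So $\omega$ is a final state of both plants, and by (P1) it satisfies $\bar y'=p$, $\bar y'=q$ and $R$. Hence $\Phi_{ab}$ is valid.

Now let $(s,s^+)\in A$. Take $\nu$ with configuration $s$ and $\nu(t')=0$. Run $\mathit{ctrl}_a$ to configuration $s^+$, then run $\mathit{plant}_a$ for duration $0$, reaching $\omega$. The matching run of $\mathit{loop}_b$ again has $n\ge1$ iterations. The clock has the same value in $\nu$ and $\omega$, and controllers do not write it, so all plant runs in these iterations have duration $0$. By (P2), each iteration is a $B$-step. Thus $(s,s^+)\in B^n$.

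Conversely, assume $\Phi_{ab}$ is valid and $A\subseteq B^+$. Let $\mathit{ctrl}_a$ lead from $\nu$ to $\mu$, and let $\mathit{plant}_a$ lead from $\mu$ to $\omega$ along a solution $\varphi$. Then $Q$ holds in $\mu$, so the configurations of $\nu$ and $\mu$ are related by $A$, and hence by some $B^n$ with $n\ge1$. Follow this path from $\nu$ by $n-1$ iterations of $\mathit{ctrl}_b;\mathit{plant}_b$ of duration $0$ and one more run of $\mathit{ctrl}_b$. The resulting state $\tilde\mu$ agrees with $\mu$ except possibly on $\bar y'$.

By (P1) and $\Phi_{ab}$, every state along $\varphi$ satisfies $p=q\land R$. So $\varphi$ is also a run of $\mathit{plant}_b$ from $\mu$, and by (P3), $\mathit{plant}_b$ reaches $\omega$ from $\tilde\mu$. Therefore $(\mathit{ctrl}_b;\mathit{plant}_b)^n$ leads from $\nu$ to $\omega$. This proves the claim about (1). Concatenating such runs proves $\mathit{loop}_a\le\mathit{loop}_b$. ∎

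**Proof (Lemma 2).** For $\tilde s\in P_k$, condition (2) says that $B^{\le M}(\tilde s)$ is closed under $B$-steps, so $B^+(\tilde s)=B^{\le M}(\tilde s)$. Every configuration reached from $s$ in exactly $j$ steps has $h$-value $F^j(h(s))$ and thus lies in $P_k$. In a longer path from $s$, the part after step $j$ can therefore be replaced by at most $M$ steps. ∎

**Proof (Lemma 3).** (1) Dropping the intermediate test $?R$ and using idempotence gives $B^2\subseteq B$. Take $d=0$ and $M=1$.

(2) Let $h$ be the value of that variable and $F(x)=x+1$. Every $P_k$ is empty.

(3) Let $h$ be the projection to $(\bar y,\bar z)$, which gives a factor with the stated map. Let $s\in P_k$. Along all paths from $s$, the pair $(\bar y,\bar z)$ takes at most $k$ values. Each latch holds either one of the initial latch values or the value of one of the finitely many terms $\theta$ at one of these $k$ pairs. So $(\bar y,\bar z,\bar m)$ takes at most $M$ values, for an $M$ that depends only on $k$ and the controller.

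The successors of a configuration do not depend on its outputs. Let $s=s_0,\dots,s_n$ be a shortest nonempty path to a given endpoint. If $s_i$ and $s_j$ with $i<j<n$ agreed on $(\bar y,\bar z,\bar m)$, then $s_{j+1}\in B(s_i)$, giving a shorter nonempty path. Hence $n\le M$, which proves (2). ∎

For a nonempty semialgebraic set $X\subseteq\mathbb R^m$, let $\dim X$ be the largest $e$ such that the projection of $X$ to some $e$ coordinates has nonempty interior. Call $g\in X$ *generic* if $\mathbb Q(g)$ has transcendence degree $\dim X$.

**Lemma 8 (Generic points).** *Every nonempty semialgebraic set $X$ has a generic $\mathbb K$-point. Only finitely many ideals $I(g)$ arise from generic points $g$ of $X$.*

**Proof.** Let $e=\dim X$, and let $I(X)\subseteq\mathbb Q[w_1,\dots,w_m]$ be the ideal of polynomials vanishing on $X$. The projection of $X$ to any $e+1$ coordinates has empty interior. It therefore lies in the zero set of a nonzero rational polynomial, namely the product of the nonzero polynomials in a quantifier-free definition of it. So $\mathbb Q[\bar w]/\mathfrak p$ has transcendence degree at most $e$ for every prime ideal $\mathfrak p\supseteq I(X)$.

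The projection of $X$ to some $e$ coordinates contains an open box, and hence a point $(\tau_1+r_1,\dots,\tau_e+r_e)$ with rational $r_i$. By (K1), this point lifts to a $\mathbb K$-point of $X$, which is generic.

Passing to a strictly larger prime ideal strictly lowers the transcendence degree. So $I(g)$ is a minimal prime over $I(X)$ for every generic $g$. A Noetherian ring has only finitely many minimal primes over a given ideal. ∎

**Proof (Lemma 4).** Let $(h,F)$ be a polynomial memory of $B$, and suppose that neither alternative holds. Then the semialgebraic sets
$$A_N=A\setminus B^{\le N},\qquad X_N=\{(h(s),h(s^+)):(s,s^+)\in A_N\}$$
are nonempty and decrease with $N$. So $\dim X_N$ is constant from some $N_0$ on.

For each $N\ge N_0$, choose a generic $\mathbb K$-point $g_N$ of $X_N$. By (K1), there is a $\mathbb K$-point $(s_N,s_N^+)\in A_N$ with $g_N=(h(s_N),h(s_N^+))$. Since the second alternative fails, $(s_N,s_N^+)\in B^{n(N)}$ for some $n(N)$, and necessarily $n(N)>N$.

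Every $g_N$ is also generic in $X_{N_0}$. By Lemma 8, there is an infinite set $J$ of indices on which $I(g_N)$ is one fixed ideal $\mathfrak p$. Choose $N_1,N_2\in J$ such that $n_1=n(N_1)$ is smaller than $n_2=n(N_2)$. For $i=1,2$, the components of $F^{n_i}(x)-x^+$ are rational polynomials in $(x,x^+)$ that vanish at $g_{N_i}$. They thus belong to $\mathfrak p$, and so
$$F^{n_1}(h(s_N))=h(s_N^+)=F^{n_2}(h(s_N))\qquad\text{for all }N\in J .$$
Hence $F^{n_1}(h(s_N))$ is fixed by $F^k$, where $k=n_2-n_1$ does not depend on $N$. Take $M$ satisfying (2) for this $k$. Lemma 2 gives $(s_N,s_N^+)\in B^{\le n_1+M}$ for all $N\in J$. For $N\ge n_1+M$, this contradicts $(s_N,s_N^+)\in A_N$. ∎

## B Proofs for Section 5

A decision procedure for the orbit problem of a map $f$ also computes the *hitting set* $\{n\ge0:f^n(x)=x^+\}$. If this set is nonempty, find its least element $j$ by iteration, and ask whether $x^+$ is reachable from $f(x^+)$. If it is not, the hitting set is $\{j\}$. If it is, the hitting set is $j+k\mathbb N$, where the least period $k$ of $x^+$ is found by iteration.

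**Proof (Lemma 5).** Run two searches in parallel. The first accepts if $A\subseteq B^{\le N}$ for some $N$. The second enumerates the $\mathbb K$-points $(s,s^+)\in A$ and rejects if one of them is not in $B^+$.

To test such a point, compute the hitting set $S$ of $F$ for $h(s)$ and $h(s^+)$. These are $\mathbb K$-points by (K1), computable by (K2). The length of any $B$-path from $s$ to $s^+$ belongs to $S$.

- If $S$ is finite, test $(s,s^+)\in B^n$ for the positive $n\in S$.
- If $S=j+k\mathbb N$, search for an $M$ satisfying (2) for $k$, and test $(s,s^+)\in B^{\le j+M}$. This is exact by Lemma 2.

All answers are correct for any factor. For a polynomial memory, every search for $M$ succeeds, and by Lemma 4 one of the two parallel searches terminates. ∎

**Proof (Lemma 6).** By (K3), place $x$ and $x^+$ in a presented finitely generated field $K$. We prove the claim for cascades with coefficients in $K$, starting with a single block.

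*Affine block.* Adding a coordinate with constant value $1$ makes the map a matrix $L$ and makes $x\neq0$. Let $\chi\in K[X]$ be the monic polynomial of least degree with $\chi(L)x=0$. If $x^+$ is not in the span of $x,Lx,L^2x,\dots$, it is unreachable. Otherwise compute $\rho\in K[X]$ with $x^+=\rho(L)x$. Then
$$L^nx=x^+\iff X^n\equiv\rho\pmod\chi .$$
Adjoin the roots of $\chi$ to $K$. Whether an element is algebraic, a natural number, or a root of unity can be read off its ideal $I(\cdot)$. There are three cases.

1. *Some root $\lambda\ne0$ is repeated.* A solution $n$ satisfies $\rho(\lambda)=\lambda^n\ne0$ and $n\rho(\lambda)=\lambda\rho'(\lambda)$. This leaves at most one candidate, which is tested.
2. *Some root $\lambda\ne0$ is not a root of unity.* A solution satisfies $\lambda^n=\eta$, where $\eta=\rho(\lambda)$. At most one $n$ does so, and it can be computed and then tested. If $\lambda$ is transcendental, then $\lambda^n=\eta$ iff $I(\lambda,\eta)=(Y-X^n)$. If $\lambda$ is algebraic, then $\eta$ must be algebraic too. In that case $\lambda^n=\eta$ is an orbit problem for the rational matrix of multiplication by $\lambda$ on $\mathbb Q(\lambda,\eta)$, and the orbit problem for rational matrices and vectors is decidable [8].
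3. *Otherwise,* $\chi$ divides $X^j(X^k-1)$ for some $j\ge0$ and $k\ge1$. The orbit of $x$ is finite and can be listed.

*One variable, with a map $f$ of degree $\delta\ge2$.* By Moriwaki [12], the finitely generated field $K$ carries a height $\mathrm{ht}:K\to\mathbb R$ with two properties. Each set $\{a\in K:\mathrm{ht}(a)\le C\}$ is finite, and $\mathrm{ht}(f(a))-\delta\,\mathrm{ht}(a)$ is bounded on $K$.

Choose $C\ge0$ with $\mathrm{ht}(f(a))\ge\delta\,\mathrm{ht}(a)-C$ for all $a$. If $\mathrm{ht}(a)>C$, heights increase strictly along the orbit of $a$. So every $a\in K$ whose orbit contains $x^+$ has height at most $\max(C,\mathrm{ht}(x^+))$, and there are finitely many such $a$. To compute them, start from $\{x^+\}$ and repeatedly add the roots in $K$ of $f(X)-b$ for all $b$ found so far. This process stabilizes, and it remains to check whether $x$ was found. The height is needed only to prove termination.

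*Several blocks.* Every iterate of $F$ is a cascade with the same blocks. Indeed, the blocks before $i$ never involve $x_i$, so composition preserves both triangularity and degree at most $1$ in $x_i$.

Compute the hitting set $S$ of the first block. If $S$ is finite, test its elements on the whole map. If $S=j+k\mathbb N$, then $F^j(x)$ has first block $x_1^+$, and $F^k$ preserves this value of the first block. Substituting $x_1^+$ into the other blocks of $F^k$ gives a cascade over $K$ with one block fewer. The original instance is positive iff this cascade takes the remaining blocks of $F^j(x)$ to those of $x^+$. Induction on the number of blocks concludes the proof. ∎

**Proof (Theorem 2).** By Lemma 1, it suffices to decide $A\subseteq B^+$. Enumerate all pairs $(h,F)$ in which $F$ is a cascade and $h$ is given by a formula. Keep those that are factors of $B$, which is decidable. Interleave the runs of the procedure of Lemma 5 on all of them, answering oracle calls by Lemma 6. Every answer is correct, and the run on a cascade memory terminates. ∎

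**Proof (Corollary 1).** It suffices to decide the validity of $\Phi_{ab}$. In the first case, substituting the solution turns $[\mathit{plant}_a](p=q\land R)$ into a first-order formula.

In the second case, $R_1$ holds after $\mathit{plant}_a$ by (P1), and the remaining postcondition $p=q\land R_2$ is algebraic. Platzer and Tan [15] show that, for polynomial $p$, semialgebraic $Q$ and algebraic $P$, the formula $[\bar y'=p\,\&\,Q]P$ is equivalent to a computable first-order formula.

In both cases, the outer modality $[\mathit{ctrl}_a]$ can then be eliminated because the controller is loop-free. ∎

**Proof (Proposition 1).** Let $\bar y=(t)$, $\bar u=(\bar z,\bar v)$ and
$$\mathit{ctrl}_b\equiv\bar v:=F(\bar z);\ \bar z:=\bar v .$$
With $h$ the projection to $\bar z$, the pair $(h,F)$ is a factor, and (2) holds with $M=k$.

Let $x,x^+\in\mathbb K^d$, where we may assume $x\ne x^+$. By (K3), compute a formula $Z$ defining the real zero set of $I(x,x^+)$, and let
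$$\mathit{ctrl}_a\equiv\bar v:=*;\ ?Z(\bar z,\bar v);\ \bar z:=\bar v .$$
By Lemma 1, the refinement is valid iff every pair $(w,w^+)$ satisfying $Z$ has $w^+=F^n(w)$ for some $n\ge1$. If this holds, it holds for $(x,x^+)$. Conversely, let $F^n(x)=x^+$. Then $n\ge1$, and the components of $F^n(w)-w^+$ lie in $I(x,x^+)$. They therefore vanish on all of $Z$. ∎

## C Proofs for Section 6 and Section 7

**Proof (Lemma 7).** It suffices to compute a bound on the period of $x$, should $x$ be periodic. In this proof, $p$ denotes a prime number.

Place $x$ in $K=\mathbb Q(\bar\tau)(\xi)$, where $\xi$ has a monic minimal polynomial $\chi$ of degree $D$ over $\mathbb Q(\bar\tau)$. Compute a nonzero $\Delta\in\mathbb Z[\bar\tau]$ such that $\mathbb Z[\bar\tau,1/\Delta]$ contains the coefficients of $F$ and $\chi$, and the coordinates of $x$ in the basis $1,\xi,\dots,\xi^{D-1}$. Choose an integer tuple $\bar w$ with $\Delta(\bar w)\ne0$, and a prime $p$ that does not divide $\Delta(\bar w)$.

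Since $\mathbb Z_p$ is uncountable, there are algebraically independent $p$-adic integers congruent to $\bar w$ modulo $p$. Mapping $\bar\tau$ to them embeds $\mathbb Z[\bar\tau,1/\Delta]$ into $\mathbb Z_p$. This extends to an embedding of $\mathbb Z[\bar\tau,1/\Delta][\xi]$ into $\Lambda=\mathbb Z_p[X]/(\chi)$, which is free of rank $D$ over $\mathbb Z_p$. Below, congruences are modulo $p^2\Lambda$, and $\Lambda/p^2\Lambda$ has $p^{2D}$ elements.

Let $x\in\Lambda^d$ be periodic. Then $F^m(x)\equiv x$ for some $1\le m\le p^{2Dd}$. The Jacobian matrix of $F^m$ at $x$ has a power, with exponent $1\le r\le p^{2Dd^2}$, that is idempotent modulo $p^2$. Call this power $E$, and let $H=F^{mr}$. Then $H(x)\equiv x$, and by the chain rule the Jacobian of $H$ at $x$ is congruent to $E$. Both properties also hold for every positive iterate of $H$.

We claim that $H(x)=x$. Otherwise, after replacing $H$ by an iterate, $x$ has prime period $\ell$ under $H$. Let $x_i=H^i(x)$ and $\delta_i=x_{i+1}-x_i\ne0$, with indices modulo $\ell$. All $x_i$ are congruent to $x$, so taking divided differences of $H$ gives
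$$\delta_{i+1}=H(x_{i+1})-H(x_i)=E_i\delta_i$$
for matrices $E_i\equiv E$ over $\Lambda$. Let $\kappa$ be maximal with $\delta_0\in p^\kappa\Lambda^d$. Then $\delta_i=p^\kappa e_i$ for all $i$, where $e_{i+1}\equiv Ee_i$ and $e_0\notin p\Lambda^d$. Idempotence of $E$ gives
$$e_{i+1}\equiv Ee_i\equiv E^2e_{i-1}\equiv Ee_{i-1}\equiv e_i .$$
The $\delta_i$ sum to zero around the cycle, so $\ell e_0\equiv0$. Some $\mathbb Z_p$-coordinate of $e_0$ is a unit, so $p^2$ divides the prime $\ell$, a contradiction.

Hence the period of $x$ is at most $mr\le p^{2Dd(d+1)}$. ∎

**Proof (Theorem 3).** If $Q$ and $R$ are equivalent, both plant conditions are decidable as in the proof of Corollary 1. By Lemma 1, it remains to decide whether $A\subseteq B^+$ and $B\subseteq A^+$, that is, whether $A^+=B^+$.

One search accepts if $A\subseteq B^{\le N}$ and $B\subseteq A^{\le N}$ for some $N$. By Lemma 4, it terminates when $A^+=B^+$.

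Let $(h_a,F_a)$ and $(h_b,F_b)$ be polynomial memories of $A$ and $B$. A second search applies the following test to every $\mathbb K$-point $(s,s^+)\in A\setminus B$, and the symmetric test to every $\mathbb K$-point of $B\setminus A$.

1. Use Lemma 7 to decide whether $x^+=h_a(s^+)=F_a(h_a(s))$ is periodic under $F_a$. If it is not, reject.

   This is correct. If $A^+=B^+$, then $(s,s^+)\in B^n$ for some $n\ge2$, and hence $(s,s^+)\in A^m$ for some $m\ge2$. Then $x^+=F_a^m(h_a(s))=F_a^{m-1}(x^+)$.

2. Now $F_a(h_a(s))$ is periodic. Using Lemma 2, find $M$ with $A^+(s)=A^{\le1+M}(s)$. The set $Y=h_b(A^+(s))$ is thus semialgebraic with parameters in $\mathbb K$. It is infinite iff some coordinate projection of it contains an interval, which is decidable. If it is infinite, reject. Otherwise compute $c=|Y|$.

   Rejection is correct because an infinite $Y$ is uncountable, whereas $h_b(B^+(s))$ lies in the countable orbit of $h_b(s)$ under $F_b$.

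3. Consider the points $F_b^i(h_b(s))$ for $1\le i\le c+1$.
   - If two of them coincide, then $F_b^c(h_b(s))$ is periodic. Using Lemma 2, find $N$ with $B^+(s)=B^{\le N}(s)$.
   - If they are distinct and $B^{c+1}(s)\ne\emptyset$, reject. This is correct because $h_b(B^+(s))$ then has more than $|Y|$ elements.
   - If they are distinct and $B^{c+1}(s)=\emptyset$, then $B^+(s)=B^{\le N}(s)$ for $N=c$.

4. Reject if $s^+\notin B^{\le N}(s)$. Otherwise pass to the next point.

The test terminates, rejects only if $A^+\ne B^+$, and always rejects if $(s,s^+)\notin B^+$. If $A^+\ne B^+$, then $A\not\subseteq B^+$ or $B\not\subseteq A^+$. By Lemma 4, a $\mathbb K$-point witnesses this, so the second search rejects.

The correctness of a rejection uses only that the two pairs are factors, since each instance of (2) is verified before it is used. As for Theorem 2, the second search can therefore be interleaved over all pairs of factors, and the memories need not be supplied. ∎

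**Proof (Theorem 4).** There is an $m$ such that it is undecidable whether a polynomial $P\in\mathbb Z[y_1,\dots,y_m]$ has a zero in positive integers [11]. Let both plants be $y_1'=0,\dots,y_m'=0,\ t'=1$ with domain $\mathit{true}$, so that both plant conditions are valid. Let $\mathit{ctrl}_b$ be the controller in the statement, with
$$\psi\equiv\bigvee_{i=1}^m 0<(y_i-c)^2<1 .$$
Given $P$, let
$$\mathit{ctrl}_a\equiv\ ?\Big(c=1\land P(y_1,\dots,y_m)=0\land\bigwedge_{i=1}^m y_i\ge1\Big);\ c:=0 .$$

Fix reals $y_1,\dots,y_m\ge1$. Starting from $c=1$, iterating $\mathit{ctrl}_b$ reaches $c=0$ iff $\psi$ holds for some positive integer $c$. If all $y_i$ are integers, this never happens. If some $y_i$ is not an integer, then $\psi$ holds for $c=\lfloor y_i\rfloor$.

Hence $A\subseteq B^+$ iff $P$ has no zero in positive integers. By Lemma 1, the validity of the refinement is undecidable. For equivalence, replace $\mathit{ctrl}_a$ by $\mathit{ctrl}_a\cup\mathit{ctrl}_b$ and use that $(A\cup B)^+=B^+$ iff $A\subseteq B^+$. ∎
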